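# A Short Counting Proof of Gat's Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gat (2001) bounded the difference between the expected and empirical error rates of a learning algorithm in terms of the number of classifiers it can produce from halves of a double sample. This note gives a short, self-contained proof of that bound, with its stated constants and for every sample size and deviation. The proof needs no binomial median, hypergeometric tail estimate or martingale. They are replaced by Jensen's inequality, a comparison of two lists of numbers, and the binomial theorem.

**Keywords:** generalization ability, double sample, binomial moments, sparsity

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,2,\ldots$, be iid examples in $\mathcal Z=\mathcal X\times\{-1,+1\}$, and let $\mathcal F$ be a set of classifiers $f:\mathcal X\to\{-1,+1\}$. A learning algorithm is a map $L:\mathcal Z^l\to\mathcal F$, and its output on the training sample is $f_L=L(Z_1,\ldots,Z_l)$. The map may depend on the order of its arguments. As usual, its prediction is assumed to be jointly measurable in the sample and the test point.

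For $z=(x,y)$, let $\Delta^f(z)$ be $1$ if $f(x)\ne y$ and $0$ otherwise. The expected and empirical error rates of the classifier $f_L$ are

$$R=\mathbf E\big[\Delta^{f_L}(Z_{l+1})\,\big|\,Z_1,\ldots,Z_l\big],\qquad R_{\rm emp}=\frac1l\sum_{i=1}^l\Delta^{f_L}(Z_i).$$

Gat (2001) showed that the two rates are likely to be close whenever $L$ can extract only a few different classifiers from any $2l$ examples, however large $\mathcal F$ may be. I prove his theorem below from first principles.

## 2. The main result

**Theorem 1** (Gat, 2001). *For $z=(z_1,\ldots,z_{2l})\in\mathcal Z^{2l}$, let*

$$\bar L(z)=\big\{L(z_{i(1)},\ldots,z_{i(l)}):\ i(1),\ldots,i(l)\in\{1,\ldots,2l\}\text{ distinct}\big\},$$

*and put $c(l)=\sup_z|\bar L(z)|$. Then for every $l\ge1$ and $\epsilon>0$,*

$$\mathbf P(|R-R_{\rm emp}|>\epsilon)<2c(l)\exp\big(-(l\epsilon^2-2\epsilon)\big).$$

**Proof:** Assume $\epsilon<1$, since otherwise the event is empty. Call an example in a double sample a *hit* for $f$ if it lies in the first half and $f$ classifies it correctly, or it lies in the second half and $f$ misclassifies it. The number of hits is

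$$M^f(z)=\sum_{i=1}^{l}\big(1-\Delta^f(z_i)\big)+\sum_{i=l+1}^{2l}\Delta^f(z_i).$$

Fix $f$ and $z$, and let $z_\sigma$ be $z$ rearranged by a uniformly random permutation $\sigma$. Each of the $2l$ examples has exactly one half in which it would be a hit. Take a set of $j$ examples, of which $a$ need the first half and $b=j-a$ need the second. Writing $(n)_k=n(n-1)\cdots(n-k+1)$, the probability that all of them are hits is

$$\frac{(l)_a\,(l)_b}{(2l)_j}\le\frac{(2l+1)_j}{2^j\,(2l)_j}.\tag{1}$$

Indeed, $(l)_a(l)_b$ is either zero or a product of $j$ entries from the first of the two rows

$$\begin{array}{ccccccc}
l,& l,& l-1,& l-1,&\ldots,&1,&1,\\[2pt]
l+\tfrac12,& l,& l-\tfrac12,& l-1,&\ldots,&\tfrac32,&1.
\end{array}$$

It is therefore at most the product of the first $j$ entries of the second row, which is $2^{-j}(2l+1)_j$.

For $u>0$, the quantity $(1+u)^{M^f(z_\sigma)}$ is the sum of $u^{|J|}$ over all sets $J$ consisting only of hits. So (1) and the binomial theorem give

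$$\mathbf E_\sigma(1+u)^{M^f(z_\sigma)}
\le\sum_{j=0}^{2l}\binom{2l}{j}\frac{(2l+1)_j}{(2l)_j}\Big(\frac u2\Big)^j
=\sum_{j=0}^{2l}\binom{2l+1}{j}\Big(\frac u2\Big)^j
\le\Big(1+\frac u2\Big)^{2l+1}.\tag{2}$$

Choose $1+u=e^{2\epsilon}$, so that $1+u/2=e^\epsilon\cosh\epsilon\le e^{\epsilon+\epsilon^2/2}$.

Now let $M(z)$ be the number of hits for the classifier that $L$ learns from the first half of $z$. The classifier learned from the first half of $z_\sigma$ always belongs to $\bar L(z)$, a set that does not depend on $\sigma$. Hence, for every $z$,

$$\mathbf E_\sigma e^{2\epsilon M(z_\sigma)}\le\sum_{f\in\bar L(z)}\mathbf E_\sigma e^{2\epsilon M^f(z_\sigma)}\le c(l)\,e^{(2l+1)(\epsilon+\epsilon^2/2)}.$$

Rearranging $Z=(Z_1,\ldots,Z_{2l})$ does not change its distribution, so $\mathbf Ee^{2\epsilon M(Z)}$ obeys the same bound. Also,

$$\mathbf E[M(Z)\mid Z_1,\ldots,Z_l]=l(1+R-R_{\rm emp}).$$

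Markov's inequality followed by Jensen's inequality yields

$$\begin{aligned}
\mathbf P(R-R_{\rm emp}>\epsilon)
&\le e^{-2\epsilon l(1+\epsilon)}\,\mathbf Ee^{2\epsilon l(1+R-R_{\rm emp})}\\
&\le e^{-2\epsilon l(1+\epsilon)}\,\mathbf Ee^{2\epsilon M(Z)}\\
&\le c(l)\,e^{-l\epsilon^2+\epsilon+\epsilon^2/2}.
\end{aligned}$$

The argument used only that $\Delta^f$ takes the values $0$ and $1$. Repeating it with $1-\Delta^f$ in place of $\Delta^f$, and the same $L$, gives the same bound for $\mathbf P(R_{\rm emp}-R>\epsilon)$. Adding the two bounds proves the theorem, because $\epsilon+\epsilon^2/2<2\epsilon$. □

The permuted double sample goes back to Vapnik and Chervonenkis (see Vapnik, 1998), and the sum over $\bar L(z)$ is Gat's idea. Introducing the second sample by Jensen's inequality is also standard. Portier (2026), for example, combines it with Markov's inequality and a sum over patterns, as above, to remove the binomial step from relative deviation bounds.

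The expansion in (2) follows Chvátal (1979); see also Mulzer (2018). Chvátal's count would include only the errors in one half, and would compare them with $l$ independent trials. Here that leads to the exponent $l\epsilon^2/2$. The step I have not seen elsewhere is to count hits in both halves and compare them, through (1), with $2l+1$ fair coins. This recovers the full exponent $l\epsilon^2$.

Gat's corollary for restricted empirical risk minimization follows at once.

**Corollary 1.** *Suppose that $L$ always selects its output from a set $\tilde L(z_1,\ldots,z_l)\subseteq\mathcal F$. Suppose also that the union of these sets over all ordered $l$-subsamples of any $2l$ examples has at most $C$ members. Then the bound of Theorem 1 holds with $C$ in place of $c(l)$.*

**Proof:** The union contains $\bar L(z)$, so $c(l)\le C$. □

*Example ($r$-sparse rules).* If the output of $L$ is always a fixed function of some $r$-tuple of training examples, then $c(l)\le(2l)^r$. Gat's application to support vector machines uses the theorem only through this case.

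## 3. Comparison with other proofs

Gat's proof imports two results. The first is a bound on the median of a binomial variable. The second is the hypergeometric tail estimate of Vapnik (1998, Sec. 4.13), which carries the main calculation. The proof above uses neither.

It also settles a point about the leading constant. The median step in Gat's proof costs a factor of $2$. His proof then uses $\exp(-l\epsilon'^2)$ to bound the fraction of permutations for which the error rates of the two halves differ by more than $\epsilon'$ in absolute value. This two-sided estimate can fail. For $l=4$, four errors among the eight examples, and $\epsilon'=0.45$, the fraction is

$$1-\binom42^2\Big/\binom84=\frac{17}{35}>e^{-0.81}.$$

Treating the two tails separately in that proof gives $4c(l)$. Section 2 shows that the stated constant $2c(l)$ is nevertheless correct.

The shortest alternative I can assemble from published tools keeps Jensen's inequality and replaces (2) by the exponential moment bound of Serfling (1974); see Bardenet and Maillard (2015). That route gives a slightly better lower-order term. Written out in full, however, it requires constructing a martingale for sampling without replacement, applying Hoeffding's lemma to each increment, and estimating the sum of the squared ranges of the increments. Here (1) and (2) take the place of all three steps.

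Later work has extended Gat's setting to second samples of other sizes (Cannon et al., 2002) and to bounded losses (Foster et al., 2019). The latter proof uses tail symmetrization, a version of McDiarmid's inequality for sampling without replacement, and a transductive Rademacher complexity.

Finally, the textbook shortcut of independently swapping each $Z_i$ with $Z_{l+i}$ does not prove Theorem 1. Combined with Jensen's inequality, it gives the exponent $l\epsilon^2/2$. In fact, the theorem becomes false if $c(l)$ counts only the classifiers reachable by swaps. Let $X$ be uniform on $[0,1]$, let $Y=+1$, and let $f_L$ predict $+1$ exactly at the training inputs. Then $R-R_{\rm emp}=1$ always, and swaps produce at most $2^l$ classifiers. Yet $2\cdot2^l\exp(-(l\epsilon^2-2\epsilon))$ tends to zero as $l\to\infty$ whenever $\sqrt{\log2}<\epsilon<1$.
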